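# A Short Proof of Uniform Convergence Rates for Kernel Averages under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a corrected form of the main theorem of Hansen (2004), on the uniform rate of kernel averages over $R^d$. The kernel is Lipschitz with an integrable polynomial envelope. The data are stationary, satisfy moment and density bounds, and have $s>2$ moments and strong mixing coefficients $O(m^{-\beta})$ with $\beta>\max\{d,2s/(s-2)\}$. We obtain the rate for bandwidths $h\le1$ with $nh^d\ge c_0n^{2/p}$, where $p=s(\beta+1)/(s+\beta)$. The original statement lacks this restriction and is false without it: for finite $s$ and $\beta$ and under its hypotheses, it is valid exactly when the restriction holds. The only results on mixing that the proof uses are two classical covariance inequalities.

## 1 Introduction

This paper gives an elementary proof of the uniform convergence rate for kernel averages of strongly mixing data, and identifies the bandwidths for which the main theorem of Hansen (2004) is correct.

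Such averages are the building blocks of the estimators of Rosenblatt (1956), Nadaraya (1964) and Watson (1964). Uniform rates under dependence were obtained by Andrews (1995), Liebscher (1996), Masry (1996) and Fan and Yao (2003). Theorem 2 of Hansen (2004) asserts the standard rate over all of $R^d$, with neither the kernel nor the regressors compactly supported. Hansen (2008) is the published version, with different hypotheses. It was extended by Kristensen (2009) and adapted to fixed designs by Matsuoka and Torrent (2026). The proofs in these last four papers truncate, cover the domain by a grid, and apply at each grid point an exponential inequality of Bosq (1998) or of Liebscher (1996) and Rio. Those inequalities in turn rest on coupling theorems.

The 2004 theorem cannot be proved as printed, because it is false, even for independent data. For finite moment and mixing exponents, we prove it at every parameter value at which it is true and give a counterexample at all the others. When all moments are finite it holds as printed. We also weaken its mixing condition and remove its condition on the tails of the regressors.

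Our method is to follow the logarithm of a single sum of exponentials, taken over an entire infinite lattice, as blocks of observations are added. Each block costs one application of the covariance inequality for bounded variables. A dyadic telescoping sum then passes from lattices to $R^d$. There is no coupling, no quoted exponential inequality, no union bound and no separate argument for large $|x|$.

Several ingredients are borrowed. The logarithmic potential comes from the analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). Modifying the exponential so that the dimension disappears is an idea used by Hsu, Kakade and Zhang (2012) and Minsker (2017). Dimension-free covariance bounds under strong mixing go back to Dehling and Philipp (1982). Alternating blocks and dyadic chaining are classical. Alvarez and Pinto (2023) and Dedecker, Kroll, Merlevède and Wendler (2026) use chaining under geometric mixing, starting from a Bernstein inequality. The exponent $p$ below appears in Rio's Fuk–Nagaev inequality (Rio, 2017, Chapter 6). Its limit $p=s$ governs the bandwidth restriction of Einmahl and Mason (2005) for independent data, and the limiting one of Matsuoka and Torrent (2026). Our dependent counterexample is in the spirit of the renewal examples of Doukhan, Massart and Rio (1994).

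Section 2 states a variance bound, the main theorem and its converse. Sections 3 and 4 treat density and regression estimation. All three of these sections are proved in the Appendix.

## 2 Basic Results

For observations $(X_i,Y_i)\in R^d\times R$ and a bandwidth $h$, write

$$\hat G_h(x)=\frac1n\sum_{i=1}^nY_i\,G\left(\frac{x-X_i}{h}\right),\qquad r_n=\left(\frac{\log n}{nh^d}\right)^{1/2}.$$

**Assumption 1** *There are $\Lambda<\infty$ and $\eta>d$ such that, for all $x,x'$,*

$$|G(x)|\le\Lambda(1+|x|)^{-\eta},\qquad |G(x)-G(x')|\le\Lambda|x-x'|.$$

Let $f$ be the density of $X_0$ and $f_j$ the density of $(X_0,X_j)$. Let $\alpha_m$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $i\le0$ and $B$ determined by times $i\ge m$.

**Assumption 2** *The sequence $\{X_i,Y_i\}$ is strictly stationary, $E|Y_0|^s<\infty$ and $\alpha_m\le am^{-\beta}$, where $2<s<\infty$ and*

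$$\max\left\{d,\frac{2s}{s-2}\right\}<\beta<\infty.\tag{1}$$

*For some $\Psi<\infty$,*

$$\sup_xE(|Y_0|^t\mid X_0=x)f(x)\le\Psi\quad(1\le t\le s),\qquad \sup f_j\le\Psi\quad(j>d).\tag{2}$$

Below, $C$ denotes a constant that may change from line to line. It may depend on the constants in the assumptions, but never on $n$, $h$, a location in $R^d$, or a tuning parameter of the proof.

The first result is a variance bound, in a form that also covers truncated responses and increments of the kernel.

**Theorem 1** *Let Assumption 2 hold and let $w:R^d\to[0,1]$ be integrable. If $0<h\le1$, $z\in R^d$, and $U_i=\phi(X_i,Y_i)$ satisfies $|U_i|\le|Y_i|\,w(z-X_i/h)$, then for all $m\ge1$*

$$Var\left(\sum_{i=1}^mU_i\right)\le Cmh^d,$$

*where $C$ also depends on $\int w$.*

The main result involves the exponent

$$p=\frac{s(\beta+1)}{s+\beta}.$$

**Theorem 2** *Let Assumptions 1 and 2 hold and fix $c_0>0$. For all $n\ge3$ and $0<h\le1$ such that*

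$$nh^d\ge c_0n^{2/p},\tag{3}$$

*we have*

$$E\sup_{x\in R^d}\left|\hat G_h(x)-E\hat G_h(x)\right|\le Ch^dr_n.$$

*In particular, if $h=cn^{-\gamma}$ with $0<\gamma d\le1-2/p$, then*

$$\sup_{x\in R^d}\left|\hat G_h(x)-E\hat G_h(x)\right|=O_p(h^dr_n).\tag{4}$$

Hansen (2004, Theorem 2) claims (4) for $h=cn^{-\gamma}$ and $0<\gamma d<1$. He assumes Assumption 1 with $\eta>1/\gamma$, and Assumption 2 with (1) replaced by

$$\beta>\frac3{s-2}+\left(\frac{d\mu}{\mu-1}(1+\gamma d)+\frac{3+7\gamma d}2\right)\frac{s}{(s-2)(1-\gamma d)}.\tag{5}$$

He also assumes ergodicity, $\beta>(2s-2)/(s-2)$, the first bound in (2) for every $Y_j$ with $j\ge0$ and all $t\le s$, and the tail bound $E(|Y_0|\mid X_0=x)f(x)=O(|x|^{-\mu})$ for some $1<\mu\le\infty$. Condition (5) implies

$$\beta>\left(d+\frac32\right)\frac{(1+\gamma d)s}{(s-2)(1-\gamma d)},\tag{6}$$

and hence (1). So his hypotheses contain all of ours except (3).

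Some restriction like (3) is needed. Suppose $\gamma d>1-2/s$, and choose $s'>s$ with $1/s'>(1-\gamma d)/2$. Take independent observations with $X_i$ uniform on $[0,1]^d$, and with $Y_i$ symmetric, independent of $X_i$ and satisfying $P(|Y_i|>y)=y^{-s'}$ for $y\ge1$. Let $G(x)=(1-|x|)_+$. Hansen's hypotheses hold for all large $\beta$, and $E\hat G_h=0$. If $i$ is the index of the largest $|Y_i|$, its sign is independent of everything else, so $n|\hat G_h(X_i)|\ge|Y_i|$ with probability at least $1/2$. This is of order $n^{1/s'}$, which dominates $nh^dr_n\asymp n^{(1-\gamma d)/2}\log^{1/2}n$. One instance is $d=1$, $s=3$, $s'=7/2$, $\gamma=1/2$. The slip in the original proof is in the derivation of its equation (23), where Markov's inequality is applied without the factor $nr_n^2$.

Under dependence, the threshold is the one in Theorem 2.

**Theorem 3** *Let $s>2$ and $\beta$ be finite and satisfy (1). Let $h=cn^{-\gamma}$ with $1-2/p<\gamma d<\beta/(\beta+1)$, and let $G(x)=(1-|x|)_+$. There is an ergodic sequence satisfying Assumption 2 for which (4) fails. Its regressors are bounded, and the first bound in (2) holds for every $Y_j$ and all $t\le s$.*

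Since (6) implies $\gamma d<\beta/(\beta+1)$, Theorems 2 and 3 together give the following.

**Corollary** *Fix finite $s>2$ and $\beta$, and $\mu>1$ and $0<\gamma<1/d$, satisfying (5). Then (4) holds for all kernels and sequences meeting the hypotheses of Hansen (2004, Theorem 2) if and only if $\gamma d\le1-2/p$.*

The condition can be written as $\beta\,(s(1-\gamma d)-2)\ge s(1+\gamma d)$. By (6), it is automatic when $(1-\gamma d)(3s+4)\ge10$.

Hansen also informally allows infinite exponents, which we read as "for every finite value". If $s=\infty$, a large finite $s$ satisfies both (5) and the last inequality, so his theorem holds as printed. If $\beta=\infty$ and $s<\infty$, then (4) holds for $\gamma d<1-2/s$ and can fail for $\gamma d>1-2/s$. At the endpoint of this limiting case we prove (4) only for independent data; see the remark after the proof of Theorem 2.

## 3 Density Estimation

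For a kernel $K$, let

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{x-X_i}h\right).$$

**Assumption 3** *$K$ satisfies Assumption 1 with $\eta>d+2$, $K(-u)=K(u)$ and $\int K=1$. The density $f$ is bounded and has bounded continuous second derivatives. The bandwidth is $h=cn^{-1/(d+4)}$.*

With this bandwidth, $r_n$ is of order $n^{-2/(d+4)}\log^{1/2}n$.

**Theorem 4** *Let Assumption 3 hold. Suppose $\{X_i\}$ is strictly stationary, $\sup f_j\le\Psi$ for $j>d$, and $\alpha_m\le am^{-\beta}$ with $\beta>\max\{d,2\}$. Then*

$$\sup_{x\in R^d}|\hat f(x)-f(x)|=O_p(r_n).$$

For $d=1$ this requires $\beta>2$. The corresponding result of Hansen (2004) requires at least $\beta>17/4$.

## 4 Nadaraya-Watson Estimator

Let $m(x)=E(Y_0\mid X_0=x)$ and $g=mf$. Define $\hat g=h^{-d}\hat G_h$ with $G=K$, and $\hat m=\hat g/\hat f$.

**Theorem 5** *Let Assumptions 2 and 3 hold with $p\ge(d+4)/2$, and let $g$ have bounded continuous second derivatives. If $\delta_n>0$ and $r_n/\delta_n\to0$, then*

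$$\sup_{x:\,f(x)\ge\delta_n}|\hat m(x)-m(x)|=O_p(\delta_n^{-2}r_n).$$

The rate is that of Hansen (2004, Theorem 4). Our smoothness condition differs from his, since it is placed on the product $mf$.

## 5 Appendix

We quote the inequalities of Ibragimov and Davydov (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If the real variable $U$ is determined by times $\le i$ and $V$ by times $\ge i+m$, then

$$|Cov(U,V)|\le4\alpha_m\|U\|_{L^\infty}\|V\|_{L^\infty},\qquad|Cov(U,V)|\le8\alpha_m^{1-2/s}\|U\|_{L^s}\|V\|_{L^s}.\tag{7}$$

**Proof of Theorem 1.** Put $W_i=w(z-X_i/h)\le1$ and $q=1-2/s$. By (2),

$$E|U_0|^t\le E|Y_0|^tW_0\le Ch^d\quad(1\le t\le s),\qquad EW_0W_j\le Ch^{2d}\quad(j>d).$$

The covariances at lags $0,\dots,d$ are thus at most $Ch^d$ in absolute value. For $j>d$, Hölder's inequality and the second part of (7) give, respectively,

$$|Cov(U_0,U_j)|\le(E|Y_0|^sW_0)^{2/s}(EW_0W_j)^q+(E|U_0|)^2\le Ch^{2d/s+2dq},$$

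$$|Cov(U_0,U_j)|\le Ch^{2d/s}j^{-\beta q}.$$

The geometric mean of these bounds is $Ch^dj^{-\beta q/2}$, which is summable in $j$ by (1). ■

The next lemma is the core of the argument. Here $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and supremum norms over a countable index set $I$, and operations on vectors are coordinatewise.

**Lemma 1** *Let the data be strictly stationary with $\alpha_m\le am^{-\beta}$. Let $\xi_i=\phi(X_i,Y_i)\in\ell^1(I)$ have mean zero and satisfy*

$$\|\xi_i\|_\infty\le M,\qquad\|\xi_i\|_1\le A,\qquad Var\left(\sum_{i=1}^m\xi_i(z)\right)\le mv\quad(m\ge1,\ z\in I).$$

*For every $\lambda>0$, with $Q=\lambda nE\|\xi_0\|_1$ and $C$ depending only on $a$,*

$$E\left\|\sum_{i=1}^n\xi_i\right\|_\infty\le C\left(\frac{\log(2+Q)}\lambda+\lambda nv+nA(\lambda M)^\beta\right).\tag{8}$$

**Proof.** The left side is at most $nA$, so we may assume $\lambda M\le1$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $m=\lfloor1/(\lambda M)\rfloor$, the last possibly shorter. Note that $\alpha_{m+1}\le a(\lambda M)^\beta$. We treat odd and even blocks separately, and $\xi$ and $-\xi$ separately. It is then enough to bound the positive part of the sum over blocks $J_1,\dots,J_r$ that lie at distance at least $m+1$ from one another.

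Define

$$B_j=\lambda\sum_{i\in J_j}\xi_i,\qquad S_j=B_1+\dots+B_j,\qquad D_j=1+Q+\|e^{S_j}-1\|_1,$$

with $S_0=0$. Also set $u_j=e^{B_j}-1$ and $\pi_j=|e^{S_{j-1}}-1|/D_{j-1}$, so that $\pi_j\ge0$ and $\|\pi_j\|_1\le1$. Since

$$|e^{S_j}-1|\le|e^{S_{j-1}}-1|\,(1+u_j)+|u_j|$$

and $\log y\le y-1$, we have

$$\log D_j-\log D_{j-1}\le\langle\pi_j,u_j\rangle+\frac{\|u_j\|_1}{1+Q}.\tag{9}$$

Because $\|B_j\|_\infty\le1$, we have $|u_j|\le2|B_j|$ and $u_j\le B_j+B_j^2$. Hence

$$\|u_j\|_1\le2\lambda A|J_j|,\qquad\sum_jE\|u_j\|_1\le2Q,\qquad\langle E\pi_j,Eu_j\rangle\le\lambda^2v|J_j|.$$

Let $\zeta=(\zeta_z)_{z\in I}$ be independent random signs, independent of the data. Apply the first part of (7) with $\zeta$ held fixed, and then average over $\zeta$. The cross terms vanish, leaving

$$E\langle\pi_j,u_j\rangle-\langle E\pi_j,Eu_j\rangle=E_\zeta\,Cov\big(\langle\zeta,\pi_j\rangle,\langle\zeta,u_j\rangle\big)\le8\alpha_{m+1}\lambda A|J_j|.$$

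The bounded $\ell^1$ norms justify the interchange of sums and expectations. Taking expectations in (9) and summing over $j$,

$$E\log D_r\le\log(1+Q)+2+\lambda^2nv+8\lambda nA\alpha_{m+1}.$$

Finally, $\log D_r\ge\max\{0,S_r(z)\}$ for every $z$. Dividing by $\lambda$ gives (8). ■

For an interval $H$, put $Y_i^H=Y_i1(|Y_i|\in H)$ and

$$\Delta(H)=E\sup_{x\in R^d}\left|\sum_{i=1}^n\Big(Y_i^HG(x-X_i/h)-EY_i^HG(x-X_i/h)\Big)\right|.$$

**Lemma 2** *Under Assumptions 1 and 2, if $0<h\le1$, $H\subset[0,b]$ and $\lambda>0$, then*

$$\Delta(H)\le C\left(\frac{\log(2+\lambda nE|Y_0^H|)}\lambda+\lambda nh^d+nb(\lambda b)^\beta\right).\tag{10}$$

**Proof.** Fix $\varepsilon>0$ with $\eta(1-\varepsilon)>d$ and $\beta(1-\varepsilon)>d$. Let $[x]_k=2^{-k}\lfloor2^kx\rfloor$. For $z$ in the lattice $I_k=2^{-k}\mathbb Z^d$, define

$$g_{0,z}(u)=G(z-u),\qquad g_{k,z}(u)=G(z-u)-G([z]_{k-1}-u)\quad(k\ge1).$$

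Then $G(x-u)=\sum_{k\ge0}g_{k,[x]_k}(u)$, uniformly in $u$. Therefore

$$\Delta(H)\le\sum_{k\ge0}E\left\|\sum_{i=1}^n\xi_{k,i}\right\|_\infty,\qquad\xi_{k,i}(z)=Y_i^Hg_{k,z}(X_i/h)-EY_i^Hg_{k,z}(X_i/h).$$

By Assumption 1,

$$|g_{k,z}(u)|\le C\min\{2^{-k},(1+|z-u|)^{-\eta}\}\le C2^{-\varepsilon k}(1+|z-u|)^{-\eta(1-\varepsilon)}.$$

As $I_k$ consists of $2^{kd}$ translates of $\mathbb Z^d$, this gives $\sum_{z\in I_k}|g_{k,z}(u)|\le C2^{kd}$. Lemma 1 thus applies on $I_k$ with

$$M=C2^{-k}b,\qquad A=C2^{kd}b,\qquad v=C2^{-2\varepsilon k}h^d,\qquad E\|\xi_{k,0}\|_1\le C2^{kd}E|Y_0^H|,$$

where $v$ comes from Theorem 1. Use it with $2^{\varepsilon k}\lambda$ in place of $\lambda$. The three terms of (8) are then at most constant multiples of the three terms of (10), multiplied respectively by

$$(1+k)2^{-\varepsilon k},\qquad2^{-\varepsilon k},\qquad2^{-(\beta(1-\varepsilon)-d)k}.$$

Each of these is summable in $k$. ■

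**Proof of Theorem 2.** Let $\sigma=(nh^d)^{1/2}$, $L=(\log n)^{1/2}$ and $b=\sigma^{\beta/(s+\beta)}$. Since $\sigma L=nh^dr_n$, we must show that $\Delta([0,\infty))\le C\sigma L$. By the choice of $b$ and by (3),

$$nb^{1-s}=nb(b/\sigma)^\beta=n\sigma^{1-p}\le C\sigma.\tag{11}$$

Split $[0,\infty)$ at $b/L$ and $b$.

For $H=[0,b/L]$, take $\lambda=L/\sigma$ in Lemma 2, with $b/L$ in place of $b$. The logarithm in (10) is at most $CL^2$, so (11) gives $\Delta(H)\le C(\sigma L+\sigma L+\sigma)$.

For $H=(b/L,b]$, take $\lambda=1/\sigma$. By (11), $\lambda nE|Y_0^H|\le Cn(b/L)^{1-s}/\sigma\le CL^{s-1}$. The logarithm is now at most $CL$, so $\Delta(H)\le C(\sigma L+\sigma+\sigma)$.

For $H=(b,\infty)$, directly, $\Delta(H)\le2\Lambda nE|Y_0^H|\le Cnb^{1-s}\le C\sigma$.

Adding the three bounds proves the inequality, and (4) follows from Markov's inequality. ■

*Remark.* For independent data $\alpha_{m+1}=0$. The last term of (8) is then absent when $\lambda M\le1$, and that of (10) is absent when $\lambda b$ is below a fixed small constant. With $b$ a small multiple of $\sigma$, the same proof gives Theorem 2 with $p=s$.

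**Proof of Theorem 3.** Since $1/p=(1+\beta/s)/(\beta+1)$, we can choose $0<\theta<\beta$ with

$$\frac\theta{\beta+1}>\gamma d,\qquad\frac{1+\theta/s}{\beta+1}>\frac{1-\gamma d}2.\tag{12}$$

Let $(N_t,e_t,Z_t,V_t)$, $t\in\mathbb Z$, be i.i.d. with independent components. Here $N_t$ is an integer with $P(N_t\ge l)=l^{-\beta-1}$ for $l=1,2,\dots$, the variable $e_t$ is a random sign, and $Z_t,V_t$ are uniform on $[0,1]^d$. Say that *run* $t$ covers the times $t,\dots,t+N_t-1$. Each time $i$ is covered by run $i$ and, almost surely, by only finitely many others. Let $\tau(i)$ be the longest run covering $i$, with ties going to the latest. Set

$$R_i=N_{\tau(i)},\qquad Y_i=e_{\tau(i)}R_i^{\theta/s},\qquad X_i=Z_{\tau(i)}+R_i^{-\theta/d}V_i.$$

This sequence is stationary and ergodic, $X_i\in[0,2]^d$, and $E\hat G_h=0$.

*Moments and densities.* We have $|Y_i|\ge1$ and

$$E|Y_0|^s=ER_0^\theta\le\sum_{k\ge0}EN_0^\theta1(N_0>k)=EN_0^{1+\theta}<\infty.$$

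Given all the $N_t$ and $e_t$, which determine all the $Y_j$, each $X_i$ has density at most 1. This gives the first bound in (2) for every $Y_j$ and all $t\le s$. For $j\ge1$, condition further on $V_j$ and all the $Z_t$. Then $X_j$ is determined and $X_0$ is uniform on a cube of volume $R_0^{-\theta}$. Hence $f_j\le ER_0^\theta$.

*Mixing.* Rebuild the observations at times $i\ge m$ using only the runs $t\ge1$. The rebuilt observations are independent of those at times $i\le0$. They agree with the originals unless some run $t\le0$ covers time $m$. Thus $\alpha_m\le\sum_{l>m}l^{-\beta-1}\le m^{-\beta}/\beta$.

*Failure of (4).* Let $R=\max_{0\le i\le n+1}R_i$, so that $R\ge\max_{1\le t\le n}N_t$. The laws of $R_0$ and $R_{n+1}$ do not depend on $n$. So, with probability tending to one,

$$R\ge n^{1/(\beta+1)}/\log n,\qquad R>\max\{R_0,R_{n+1}\}.$$

On this event, which depends only on the $N_t$, let $\tau$ be the latest run of length $R$ that meets $[0,n+1]$. It lies within $[1,n]$, and $\tau(i)=\tau$ at each of its $R$ times. By the first part of (12), for large $n$ these times all satisfy $|X_i-Z_\tau|\le\sqrt d\,R^{-\theta/d}\le h/2$. Therefore

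$$n\hat G_h(Z_\tau)=e_\tau T+T',\qquad T\ge R^{1+\theta/s}/2,$$

where, given the $N_t$, the sign $e_\tau$ is independent of $(T,T')$. So $n|\hat G_h(Z_\tau)|\ge T$ with conditional probability at least $1/2$. By the second part of (12), $T/(nh^dr_n)\to\infty$ on the event considered. This contradicts (4). ■

**Proof of Theorem 4.** Take $Y_i=1$. As $s\to\infty$, we have $2s/(s-2)\to2$ and $p\to\beta+1>(d+4)/2$. So (1) and (3) hold for large $s$, and Theorem 2 gives $\sup|\hat f-E\hat f|=O_p(r_n)$. A second-order Taylor expansion and the symmetry of $K$ give $\sup|E\hat f-f|=O(h^2)=O(r_n)$. ■

**Proof of Theorem 5.** Condition (3) holds because $p\ge(d+4)/2$. As in the previous proof, $\sup|\hat g-g|$ and $\sup|\hat f-f|$ are both $O_p(r_n)$. With probability tending to one, $\hat f\ge\delta_n/2$ wherever $f\ge\delta_n$, and on that set

$$|\hat m-m|\le\frac{f\,|\hat g-g|+|g|\,|\hat f-f|}{f\hat f}\le C\delta_n^{-2}\big(|\hat g-g|+|\hat f-f|\big),$$

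since $f$ is bounded and $|g|\le\Psi$ by (2). ■
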